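# Capacity of the Physically Degraded Energy Harvesting Diamond Channel with $K$ Relays to Within $O(\log\log K)$ Bits

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a Gaussian diamond channel in which a source and $K$ relays run on harvested energy for $N$ slots. Energy arrivals are arbitrary and known offline, and batteries and data buffers are unlimited. Earlier work optimizes one decode-and-forward architecture for this channel. We bound how much any other code can gain. First, for a physically degraded first hop, we show that the best decode-and-forward policy, which solves a convex program, is within $\log\min\{N,2+\log K\}+O(1)$ nats per channel use of capacity, uniformly in the gains and arrivals. Second, for independent relay noises, we prove the same bound with an extra term $\frac12\log\rho$, where $\rho$ is the largest SNR gain from combining a relay with all weaker relays. This term is unavoidable for decode-and-forward. Finally, for a physically degraded first hop and constant arrivals, we determine the capacity in closed form to within 3 bits for every $K$.

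## I. INTRODUCTION

We study the Gaussian diamond channel [1] with any number $K$ of relays, when every transmitter is powered by harvested energy. Gurakan and Ulukus [2] treated two relays under a fixed physical layer. In their model the source broadcasts by superposition coding, the stronger relay decodes both messages, and the relays then use a multiple access code with common data. A relay could instead quantize, amplify, or store its observations and process them many slots later. Our goal is to determine how close the throughput of the architecture in [2] is to the best throughput of any code.

Offline energy management is usually studied for a fixed coding scheme, as in [3] for one link, [4] for two hops and [5] for the relay channel. Bounds over all codes are available for fixed powers. In [6], the capacity of a Gaussian relay network is approximated with a gap linear in the number of nodes. In [7], [8], the gap for diamond networks is reduced to $O(\log K)$; the gap in [7] is $\log_2K$ bits per real dimension. In [9], a gap of 1.8 bits is obtained for identical relays. These approximations rely on the cut-set bound. Stronger converses, which charge relays for forwarding noise, are given for one or two relays in [10]–[12]. To our knowledge, no earlier approximation with gap $o(\log K)$ covers the asymmetric networks considered here, even with fixed powers.

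In this paper, we first show that, for a physically degraded first hop, the $K$-relay version of the problem in [2] gives the capacity to within $O(\log\log K)$. For a fixed number of slots, the gap is bounded independently of $K$. The same statements hold for independent noises if every 3 dB range of first-hop SNRs contains a bounded number of relays. Next, for degraded noises and constant arrivals, we give a 3-bit approximation in closed form. Finally, we show that the cut-set bound cannot yield these results.

Our converse shows that a code cannot be nearly tight on many cuts at once. To approach one cut, either the source must use a sparse codebook or the relays must forward noise, and either choice lowers the value of other cuts. For one cut, this tradeoff is related to the strong entropy power inequality [13]. We quantify it with Efroimovich's inequality [14], its log-Sobolev form [15], and a bound on Fisher information by mutual information as in [16]. The new step is to add these losses over a family of cuts that move in time.

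## II. SYSTEM MODEL

Time consists of $N$ slots of $n$ real channel uses each. Logarithms are natural, and $f(x)=\frac12\log(1+x)$. In slot $i$, the source sends $X_i\in\mathbb R^n$, relay $k$ receives $Y_{ki}$ and sends $X_{ki}$, and the destination receives $Y_i$:
$$Y_{ki}=X_i+Z_{ki},\qquad Y_i=\sum_{k=1}^KX_{ki}+Z_i.\tag{1}$$
Channel gains are absorbed into the noise variances and energies. All noises are zero-mean Gaussian and independent across channel uses. The noise $Z_i$ has unit variance and is independent of the relay noises, whose variances are $0<\sigma_1^2\le\dots\le\sigma_K^2$. We set $\sigma_0=0$ and $Z_{0i}=0$, and consider two models:

- **(D)** Physically degraded: the differences $Z_{ki}-Z_{k-1,i}$ are independent. Put $\tau_k=\sigma_k^{-2}$.
- **(I)** Independent: the $Z_{ki}$ are independent. Put $\tau_k=\sum_{l\ge k}\sigma_l^{-2}$.

In both models, $\tau_k$ is the combined precision of relays $k,\dots,K$. Define $\rho=\max_k\sigma_k^2\tau_k$, so that $\rho=1$ in model (D).

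At the start of slot $i$, the source harvests energy $nE_{0i}$ and relay $k$ harvests $nE_{ki}$. All arrivals are known in advance, and storage is unlimited. The slot powers $P_i$ of the source and $Q_{ki}$ of the relays must satisfy
$$\sum_{i\le m}P_i\le\sum_{i\le m}E_{0i},\qquad\sum_{i\le m}Q_{ki}\le\sum_{i\le m}E_{ki},\qquad\forall k,m.\tag{2}$$
A code consists of an encoder, arbitrary causal relay functions and a decoder, with (2) holding almost surely. The capacity $C$ is the supremum of rates per channel use that are achievable with vanishing error probability as $n\to\infty$.

In decode-and-forward, layer $k$ is decoded by relays $1,\dots,k$. Superposition coding supports layer rates $r_{ki}\ge0$ in slot $i$ when
$$g(r_i)\triangleq\sum_k(\sigma_k^2-\sigma_{k-1}^2)\left(e^{2\sum_{l\ge k}r_{li}}-1\right)\le P_i.\tag{3}$$
On the second hop, relay $m$ sends layer $l\ge m$ with amplitude $A_{mli}\ge0$. Coding for nested messages [17] supports rates $\bar r_{ki}\ge0$ when, for all $k,m,i$,
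$$\sum_{l\le k}\bar r_{li}\le f\Big(\sum_{l\le k}\big(\sum_{m\le l}A_{mli}\big)^2\Big),\qquad\sum_{l\ge m}A_{mli}^2\le Q_{mi}.\tag{4}$$
Data causality requires
$$\sum_{i\le m}\bar r_{ki}\le\sum_{i\le m}r_{ki},\qquad\forall k,m.\tag{5}$$
The decode-and-forward throughput is
$$D=\max\ \frac1N\sum_{k,i}\bar r_{ki}\quad\text{s.t. (2)–(5)}.\tag{6}$$
With $A_{mli}^2$ as variables, (6) is a convex program with $O(NK^2)$ variables. For $K=2$, it is the problem posed in [2]. Dividing each slot into many blocks and delaying the relays by one block gives $D\le C$.

From now on, entropies, mutual informations, squared norms and Fisher informations are divided by $n$. An *observation of $X_i$ at precision $\theta$* is $X_i$ plus independent Gaussian noise of variance $1/\theta$.

## III. NECESSARY CONDITIONS AND APPROXIMATE CAPACITY

We begin with two properties of (6).

**Lemma 1** *Fix a slot and let $H_k=\sum_{m\le k}\sqrt{Q_m}$. The constraints (4) can be met whenever $\sum_{l\le k}\bar r_l\le f(H_k^2/8)$ for all $k$.*

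**Proof:** Omitting relays with no power, take
$$A_{ml}=\frac{H_m^2-H_{m-1}^2}{H_l^2}\sqrt{\frac{H_l^2-H_{l-1}^2}{8}}.$$
Layer $l$ is received with power $(H_l^2-H_{l-1}^2)/8$. We have $H_m^2-H_{m-1}^2\le2H_m\sqrt{Q_m}$ and $\sum_{l\ge m}(H_l^2-H_{l-1}^2)/H_l^4\le2/H_m^2$. Hence $\sum_lA_{ml}^2\le Q_m$. ∎

The *level* of relay $k$ is the integer $\ell_k$ with $4^{-\ell_k-1}<\tau_k\le4^{-\ell_k}$. Given a power schedule, choose an integer $\ell_{K+1}>\ell_K$ such that $4^{-\ell_{K+1}}P_i\le1$ for all $i$. Put
$$H_i(l)=\sum_{k\le K:\ \ell_k<l}\sqrt{Q_{ki}}.$$
A *random cut* is a random sequence $L_1\le\dots\le L_N$ with values in $\{\ell_1,\dots,\ell_{K+1}\}$. If $\lambda_i$ is the probability mass function of $L_i$, its value is
$$F(L)=\sum_i\mathbb E\Big[f\big(\lambda_i(L_i)4^{-L_i}P_i\big)+f\big(H_i(L_i)^2\big)\Big].\tag{7}$$
The factor $\lambda_i(L_i)$ distinguishes (7) from an average of ordinary cut values.

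**Lemma 2** *For every schedule satisfying (2), there is a random cut with $F(L)\le ND+\frac N2\log(32\rho)$.*

**Proof:** Fix rates $r$ satisfying (3). Let $u_{ki}=\sum_{l\ge k}r_{li}$ and $c_{ki}=f\big((\sum_{m\le k}\sqrt{Q_{mi}})^2/8\big)$.

Form a flow network with nodes $(k,i)$. Each has an arc of capacity $r_{ki}$ from the source and an arc of capacity $c_{ki}-c_{k-1,i}$ to the sink. It also has infinite arcs to $(k-1,i)$ and $(k,i+1)$, when these exist.

Decompose a flow into paths, and let $\bar r_{ki}$ be the flow that enters in layer $k$ and leaves in slot $i$. These rates satisfy (5) and $\sum_{l\le k}\bar r_{li}\le c_{ki}$, so they are feasible by Lemma 1.

Every finite cut has source side $\{(k,i):k<\kappa_i\}$, where $1\le\kappa_1\le\dots\le\kappa_N\le K+1$. Therefore
$$ND\ge\max_r\min_\kappa\sum_i(u_{\kappa_i,i}+c_{\kappa_i-1,i}).$$
The set (3) is convex and compact. By the minimax theorem, there is a random $\kappa$ for which the expectation of this sum is at most $ND$ for every feasible $r$.

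Set $L_i=\ell_{\kappa_i}$, and choose $r$ through
$$e^{2u_{ki}}-1=\frac{P_i}{4\rho}\sum_{l\ge\ell_k}\lambda_i(l)4^{-l},\qquad k\le K.$$
Since $\sigma_k^2\le4\rho\,4^{\ell_k}$, exchanging the order of summation verifies (3). Moreover,
$$u_{\kappa_i,i}\ge f\big(\lambda_i(L_i)4^{-L_i}P_i\big)-\tfrac12\log(4\rho).$$
This also holds for $\kappa_i=K+1$, where the right side is negative. Finally, $c_{\kappa_i-1,i}\ge f(H_i(L_i)^2)-\frac12\log8$. ∎

Our main result follows from a matching converse, which is proved in the Appendix.

**Theorem 1** *Let $\mu=\min\{N,\lceil1+\log_4(K+1)\rceil\}$. In models (D) and (I), for all $K$, $N$, noise variances and energy arrivals,*
$$D\le C\le D+\tfrac12\log\rho+\log\mu+17.\tag{8}$$

In model (D), the term $\frac12\log\rho$ vanishes. In model (I), $\rho\le2B$ if every interval $[v,2v)$ contains at most $B$ of the noise variances.

The term cannot be removed in general. For $K$ identical relays in model (I), $\rho=K$. With constant source power $P$ and very large relay energies, amplification approaches $f(KP/\sigma^2)$, whereas $D\le f(P/\sigma^2)$.

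The converse allows a relay input to depend on all of that relay's observations in the current slot, and it uses (2) only in expectation. When arrivals are constant, we may therefore merge the slots and take $\mu=1$. The constant 17 is not optimized. The next subsection gives a much smaller one in a special case.

### A. Constant Energy Arrivals

For a vector $M=(M_i)$ with density $p$, let $J_i(M)=\mathbb E\|\nabla_{M_i}\log p(M)\|^2$. For a channel $T\to U$, let $\Phi_i=\mathbb E\|\nabla_{T_i}\log p(U|T)\|^2$. We drop the subscript when there is one slot. Adding independent noise to $M$, or deleting its other blocks, cannot increase $J_i$. Processing $U$ cannot increase $\Phi_i$.

**Lemma 3** *If $\xi$ is standard Gaussian, then $\mathbb E\|\mathbb E[\xi|V]\|^2\le2I(\xi;V)$ for every $V$. If $\xi$ is independent of $T$, and $U$ is generated from $(T_i+\sqrt{\delta_i}\,\xi_i)_i$, then*
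$$\sum_i\delta_i\Phi_i\le2I(\xi;U|T).$$

**Proof:** A law with mean $m$ has divergence at least $\|m\|^2/2$ from the standard Gaussian law. Apply this to the law of $\xi$ given $V$. For the second claim, differentiating the Gaussian kernel gives $\nabla_{T_i}\log p(U|T)=\mathbb E[\xi_i|U,T]/\sqrt{\delta_i}$. ∎

**Theorem 2** *In model (D), suppose $E_{0i}=P>0$ and $E_{ki}=Q_k$ for all $i$. Let $H_k=\sum_{m\le k}\sqrt{Q_m}$ and $d_k=\sigma_k^2/(P+\sigma_k^2)$ for $0\le k\le K$, and let $d_{K+1}=1$. Define*
$$R^*=-\frac12\log\sum_{k=0}^K\frac{d_{k+1}-d_k}{1+H_k^2}.\tag{9}$$
*Then*
$$R^*-\tfrac12\log\tfrac{32}3\le D\le C\le R^*+\tfrac12\log6.$$
*The two outer bounds differ by 3 bits.*

**Proof:** Treat the horizon as one slot. With $H(v)=\sum_{k:\sigma_k^2\le v}\sqrt{Q_k}$,
$$e^{-2R^*}=\int_0^\infty\frac{P\,dv}{(P+v)^2(1+H(v)^2)}.$$

*Converse.* Let $B$ be a standard Brownian motion and $T_v=X+B(v)$, so that relay $k$ observes $T_{\sigma_k^2}$. Let $\mathcal F_v$ consist of $X$ and the path of $B$ up to $v$. Define
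$$\chi(v)=\tfrac12\log\big(2\pi e(P+v)\big)-h(T_v),\qquad\psi(v)=I(\mathcal F_v;Y|X).$$
Both are nonnegative, and $\psi$ is nondecreasing. De Bruijn's identity gives $J(T_v)=(P+v)^{-1}-2\chi'(v)$. Hence $\chi'\le0$ by the Cramér–Rao inequality.

Fix $v$ different from every $\sigma_k^2$. Let $U=\sum_{k:\sigma_k^2>v}X_k+Z'$, where $Z'$ is an independent copy of $Z$. Minkowski's inequality gives $\mathbb E\|Y-U\|^2\le2+H(v)^2$. Thus
$$I(X;Y)+\psi(v)=I(\mathcal F_v;Y)\le I(T_v;U)+\tfrac12\log\big(2+H(v)^2\big).\tag{10}$$

Let $\Phi(v)$ be the Fisher information of $T_v\to U$. Stam's inequality [18] states that $h(M)\ge\frac12\log(2\pi e/J(M))$. Apply it conditionally on $U$, using Jensen's inequality and $J(T_v|U)=J(T_v)+\Phi(v)$. This gives
$$e^{2I(T_v;U)}\le(P+v)e^{-2\chi(v)}\big(J(T_v)+\Phi(v)\big).\tag{11}$$

Given $\mathcal F_v$, the inputs of the relays omitted from $U$ are known. Applying Lemma 3 to a short increment $B(v+\delta)-B(v)$ therefore gives $\delta\Phi(v)\le2(\psi(v+\delta)-\psi(v))$. Hence $\Phi\le2\psi'$ almost everywhere. By (10) and (11),
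$$\frac{e^{2I(X;Y)}}{2(1+H(v)^2)}\le1+(P+v)\big(2\psi'e^{-2\psi}-2\chi'e^{-2\chi}\big).$$
Multiply by $P/(P+v)^2$ and integrate. Each of the three terms on the right contributes at most 1. Thus $I(X;Y)\le R^*+\frac12\log6$, and Fano's inequality completes the converse.

*Achievability.* We may assume that $R=R^*-\frac12\log\frac{32}3$ is positive. The function $\phi(v)=e^{2R}/(1+H(v)^2/8)$ is nonincreasing and satisfies $\int_0^\infty\phi(v)P(P+v)^{-2}dv\le3/4$. It therefore exceeds 1 on a bounded interval $[0,zP)$, and
$$\frac34\ge\frac z{1+z}+\frac1{P(1+z)^2}\int_0^\infty(\phi-1)^+dv.$$
It follows that $\int(\phi-1)^+dv\le P(1+z)(3-z)/4\le P$.

Choose $r=\bar r$ with $\sum_{l\le k}r_l=\min\{R,f(H_k^2/8)\}$. The total rate is $R$, because $\phi(v)\le1$ for large $v$. Also, $g(r)=\int(\phi-1)^+dv\le P$, and Lemma 1 gives (4). ∎

### B. Comparison with the Cut-Set Bound

In model (D), take $P=1$, $\sigma_k^2=4^{k-K-1}$ and $Q_k=4^k$. Consider a cut whose destination side has strongest relay $\kappa$, with $\kappa=K+1$ if it has no relay. Under independent Gaussian inputs, its value is at least
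$$(K+1-\kappa)\log2+(\kappa-1)\log2=K\log2.$$
However, each of the first $K$ terms of the sum in (9) is at least $0.12\cdot4^{-K}$. Theorem 2 then gives $C\le K\log2-\frac12\log(K/50)$. Thus comparison with the cut-set bound cannot establish a gap of $o(\log K)$ for any coding scheme.

## IV. CONCLUSION

We compared the decode-and-forward throughput of the energy harvesting diamond channel with its capacity. For a physically degraded first hop, the difference is $O(\log\log K)$ for every horizon and every arrival sequence. It is bounded in $K$ for a fixed horizon, and is at most 3 bits for constant arrivals. For independent noises, the general bound has the additional term $\frac12\log\rho$.

Two questions are not settled here. We do not know whether the term $\log\mu$ is necessary. We also do not obtain an $o(\log K)$ approximation for independent noises with arbitrary $\rho$, where other coding schemes are required.

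## V. APPENDIX: PROOF OF THEOREM 1

Fix a code, and let $P_i,Q_{ki}$ be its expected powers. We will prove that every random cut satisfies
$$I(X;Y)\le F(L)+N\Big[8.5+\tfrac12\log\big(124(\Lambda+1)(2\Lambda+1)\big)\Big],\qquad\Lambda\triangleq\mu+48.\tag{12}$$
The argument uses only $\mathbb E\|X_i\|^2\le P_i$, so by continuity we may assume $P_i>0$.

Let $O_i(t)=tX_i+B_i(t)$, where the $B_i$ are independent standard Brownian motions. With $\tau_{K+1}=0$, realize the relay observations as
$$Y_{ki}=O_i(\tau_k)/\tau_k\quad\text{in (D)},\qquad Y_{ki}=\sigma_k^2\big(O_i(\tau_k)-O_i(\tau_{k+1})\big)\quad\text{in (I)}.$$
For a vector $t$, let $\mathcal O(t)$ consist of the paths of the $O_i$ up to the times $t_i$. It determines $Y_{ki}$ whenever $\tau_k\le t_i$. Define
$$x(t)=\sum_if(P_it_i)-I(X;\mathcal O(t)),\qquad y(t)=h(Y|X,\mathcal O(t))-h(Z).$$
Here $x$ measures the sparsity of the source codebook, and $y$ measures forwarded noise.

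Let $m_i(t)$ be the minimum mean square error of $X_i$ given $\mathcal O(t)$. The I-MMSE identity $\partial_iI(X;\mathcal O(t))=m_i(t)/2$ [20] and the linear estimation bound give
$$2\,\partial_ix(t)=\frac{P_i}{1+P_it_i}-m_i(t)\ge0.\tag{13}$$
Thus $x$ and $y$ are nonnegative, $x$ is nondecreasing, and $y$ is nonincreasing.

**Lemma 4** *Let $T$ and $G$ be observations of $X$ with independent noises, at precision vectors $\theta$ and $\omega$. Let $U$ be generated from $T$ through a smooth channel with Fisher informations $\Phi_i$. If $M$ is an observation at precision $\theta+\omega$, then*
$$I(T;U|G)\le\frac12\sum_i\Big(\frac1{\theta_i}+\frac1{\omega_i}\Big)\big(\Phi_i+J_i(M)\big).$$

**Proof:** The vector $W=T-G$ is Gaussian with variances $v_i=1/\theta_i+1/\omega_i$. It is independent of $M$, defined by $M_i=G_i+\theta_iW_i/(\theta_i+\omega_i)$. Hence $(W,G,U)$ has density $p_W(W)\,p_M(M)\,p(U|G+W)$.

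We have $I(T;U|G)\le I(W;U,G)$. Gross's inequality [19] states that the divergence of a density $p$ from $p_W$ is at most
$$\tfrac12\sum_iv_i\,\mathbb E_p\|\nabla_i\log(p/p_W)\|^2.$$
For $p=p_{W|U,G}$, this gradient is
$$\frac{\theta_i}{\theta_i+\omega_i}\nabla_i\log p_M(M)+\nabla_{T_i}\log p(U|T).$$
The second term has mean zero given $(T,G)$, so the two terms are orthogonal. ∎

For the next three lemmas, fix nondecreasing integer sequences $a$ and $b$ with $a\le b$. Let $p_i$ be the integer with $1\le P_i4^{-p_i}<4$, and put
$$q_i=\min\{b_i,p_i\},\qquad\alpha_i=4^{-\min\{a_i,p_i\}},\qquad\beta_i=4^{-q_i},\qquad\mathcal B=\mathcal O(\beta),$$
$$\Delta x=x(21\alpha)-x(21\beta)\ge0,\qquad\Delta y=y(\beta)-y(\alpha)\ge0.$$
We call slot $i$ *open at level $j$* if $j\le q_i$.

Let $\tilde Z_i$ be fresh Gaussian noise of variance $s_i=\Lambda(1+H_i(a_i)^2)$. Define
$$\tilde Y_i=\sum_kX_{ki}+\tilde Z_i,\qquad\eta_i=h(\tilde Y_i|\tilde Y_{<i},X,\mathcal B)-h(\tilde Z_i)\ge0,\qquad\eta=\sum_i\eta_i.$$
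Then
$$\eta=I(\mathcal O(\alpha);\tilde Y|X,\mathcal B)+h(\tilde Y|X,\mathcal O(\alpha))-h(\tilde Z)\le\Delta y+\frac N{2\Lambda}.\tag{14}$$
Indeed, $\tilde Y$ is a stochastically degraded version of $Y$, so the mutual information is at most $\Delta y$. Since $a$ is nondecreasing, $\mathcal O(\alpha)$ determines $X_{ki}$ whenever $\ell_k\ge a_i$. The sum of the remaining inputs in slot $i$ has power at most $s_i/\Lambda$, which bounds the entropy difference.

**Lemma 5** *For every integer $j\ge a_1$, there is a set of relays $\mathcal D_j$ with*
$$\{k:\ell_k\ge j\}\subseteq\mathcal D_j\subseteq\{k:\ell_k\ge j-1\},$$
*and there are observations $T_{ji}$ of $X_i$ in the slots open at level $j$, with the following properties.*

1. *Their precisions lie in $[4^{-j},4^{1-j}]$. Their noises are independent across slots and independent of $(X,\mathcal B)$.*
2. *The observations of $\mathcal D_j$ in slot $i$ are functions of $\mathcal B$, of $T_{ji}$ if the slot is open, and of further noise. This noise is jointly independent of $X$, $\mathcal B$, $T_j$ and the observations of the other relays.*
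3. *Let $U_j=\sum_{k\in\mathcal D_j}X_k+\tilde Z$, and let $\Phi_{ji}$ be the Fisher informations of $T_j\to U_j$ given $\mathcal B$. Then $\sum_{j,i}4^j\Phi_{ji}\le16\eta$.*

**Proof:** *Model (D).* For $t>\beta_i$, let
$$S_i(t)=\frac{O_i(t)-O_i(\beta_i)}{t-\beta_i}.$$
By time inversion, $S_i(t)-X_i$ is a Brownian motion in the parameter $1/(t-\beta_i)$, independent of $(X,\mathcal B)$. Let $\mathcal F(t)$ consist of $X$, $\mathcal B$ and all defined $S_i(t')$ with $t'\ge t$.

The points $\tau_k$ divide $(2\cdot4^{-j},4^{1-j})$ into finitely many intervals. For one such interval $(t^-,t^+)$, take $\mathcal D_j=\{k:\tau_k\le t^-\}$ and $T_{ji}=S_i(t^+)$. Open slots have $\beta_i\le4^{-j}$, and the other slots have $\beta_i\ge4^{1-j}$. Properties 1 and 2 follow.

In an open slot, $S_i(t^-)-S_i(t^+)$ has variance at least $1/t^--1/t^+$. These increments are independent of $\mathcal F(t^+)$, which determines the inputs of all relays outside $\mathcal D_j$. By Lemma 3,
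$$\Big(\frac1{t^-}-\frac1{t^+}\Big)\sum_i\Phi_{ji}\le2\big[h(\tilde Y|\mathcal F(t^+))-h(\tilde Y|\mathcal F(t^-))\big].$$
The right sides sum to at most $2\eta$ over all intervals and levels. For each $j$, the coefficients on the left sum to $4^j/4$. Choosing the interval with the smallest $\sum_i\Phi_{ji}$ at each level gives $\sum_{j,i}4^j\Phi_{ji}\le8\eta$.

*Model (I).* Take $\mathcal D_j=\{k:\ell_k\ge j\}$. Let $t_{ki}\le\sigma_k^{-2}$ be the length of $[\tau_{k+1},\tau_k]\cap[\beta_i,\infty)$. If $t_{ki}=0$, then $\mathcal B$ determines $Y_{ki}$. Otherwise, $Y_{ki}$ is a function of $\mathcal B$ and
$$X_i+\frac{\xi'_{ki}+\xi_{ki}}{\sqrt{2t_{ki}}},$$
where all the $\xi,\xi'$ are independent standard Gaussian vectors, independent of $(X,\mathcal B)$.

For $k\in\mathcal D_j$, the observations $X_i+\xi'_{ki}/\sqrt{2t_{ki}}$ have total precision at most $2\cdot4^{-j}$. Add an independent auxiliary observation to make the total exactly $2\cdot4^{-j}$, and let $T_{ji}$ be the precision-weighted mean. The deviations from this mean are Gaussian and independent of its noise. This proves properties 1 and 2. Differentiation gives
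$$\nabla_{T_{ji}}\log p(U_j|T_j,\mathcal B)=\sum_{k\in\mathcal D_j}\sqrt{2t_{ki}}\;\mathbb E[\xi_{ki}|U_j,T_j,\mathcal B].$$

Let $\mathcal H_k$ consist of $X$, $\mathcal B$, $\xi'$, the auxiliary observations and $\xi_1,\dots,\xi_{k-1}$. Put $I_k=I(\xi_k;\tilde Y|\mathcal H_k)$. The chain rule gives $\sum_kI_k\le\eta$.

For $k\in\mathcal D_j$, the triple $(U_j,T_j,\mathcal B)$ is a function of $(\tilde Y,\mathcal H_k)$. Write $\bar I_l=\sum_{k:\ell_k=l}I_k$, and note that $\sum_{k:\ell_k=l}\sigma_k^{-2}\le4^{-l}$. Lemma 3, the triangle inequality and Cauchy–Schwarz give
$$\Big(\sum_i\Phi_{ji}\Big)^{1/2}\le2\sum_{k\in\mathcal D_j}\frac{\sqrt{I_k}}{\sigma_k}\le2\sum_{l\ge j}2^{-l}\sqrt{\bar I_l}.$$
Another application of Cauchy–Schwarz gives $4^j\sum_i\Phi_{ji}\le8\sum_{l\ge j}2^{j-l}\bar I_l$. Summing over $j$ proves property 3. ∎

The next lemma is the corresponding bound for the source.

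**Lemma 6** *Observe the blocks $\{X_i:a_i\le j\le q_i\}$ with fresh noise at precision $5\cdot4^{-j}$. Let $J_{ji}$ be the Fisher informations of this observation given $\mathcal B$, and let $\Psi_{ji}=(J_{ji}-5\beta_i)^+$. Then $\sum_{j,i}4^j\Psi_{ji}\le14\Delta x$.*

**Proof:** Since $J_{ji}\le5\cdot4^{-j}$, we have $\Psi_{ji}=0$ when $j=q_i$. Consider the monotone path
$$t_i(z)=\min\{\max\{\beta_i+z,21\beta_i\},21\alpha_i\},\qquad z\ge0,$$
which runs from $21\beta$ to $21\alpha$.

Let $z\in[5\cdot4^{-j},20\cdot4^{-j}]$. Every observed block has $t_i(z)-\beta_i\ge5\cdot4^{-j}$, and $t_i(z)=\beta_i+z$ when $a_i\le j<q_i$. For the latter blocks, monotonicity of Fisher information and its standard expression through the MMSE give
$$J_{ji}\le z-z^2m_i(t(z))\le2\beta_i+2z^2\,\partial_ix(t(z)).$$
The second inequality uses (13) and $1/P_i\le\beta_i$. Hence
$$\frac1{2z^2}\sum_i\Psi_{ji}\le\frac d{dz}x(t(z)).$$
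The integral of $1/(2z^2)$ over this range of $z$ is $\frac3{40}4^j$. The ranges for different $j$ have disjoint interiors, so summing gives the claim. ∎

**Lemma 7** *Every random cut with $a\le L\le b$ satisfies*
$$I(X;Y)+x(21\beta)+y(\alpha)\le F(L)+\Lambda(\Delta x+\Delta y)+N\Big[7.5+\tfrac12\log\big(124(\Lambda+1)\big)\Big].$$

**Proof:** Let $\nu_i$ be the probability mass function of $L_i$. Fix a value of $L$, and put
$$\gamma_i=\max\Big\{\beta_i,\frac{4^{-L_i}}{K+1}\Big\},\qquad\omega_i=\nu_i(L_i)4^{-L_i}+20\big(1+(q_i-L_i)^+\big)\beta_i.$$
Let $G$ be a fresh observation of $X$ at precision $\omega$, and let $\Gamma=(\mathcal O(\gamma),G)$. Give each $U_j$ its own independent copy of $\tilde Z$, and set $V_i=U_{L_i,i}$. Then
$$I(X;Y)\le I(X;\Gamma)+\big[h(Y|V)-h(Y|X,\Gamma)\big]+I(Y;V|\Gamma).\tag{15}$$
We bound the three terms in turn.

*First term.* Since $\gamma+\omega\ge21\beta$,
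$$I(X;\Gamma)\le\sum_if\big(P_i(\gamma_i+\omega_i)\big)-x(21\beta).$$
Consider the ratio
$$\frac{1+P_i(\gamma_i+\omega_i)}{1+P_i\nu_i(L_i)4^{-L_i}}.$$
If $L_i>q_i$, then $q_i=p_i$ and $P_i\beta_i<4$, so the ratio is at most 85. If $d=q_i-L_i\ge0$, it is at most
$$1+\frac{(K+1)^{-1}+(21+20d)4^{-d}}{\nu_i(L_i)}.$$
As $L_i$ takes at most $K+1$ values, the expected ratio is at most $85+2+\sum_{d\ge0}(21+20d)4^{-d}<124$. By Jensen's inequality,
$$\mathbb E_LI(X;\Gamma)\le\sum_i\mathbb Ef\big(\nu_i(L_i)4^{-L_i}P_i\big)-x(21\beta)+\tfrac N2\log124.\tag{16}$$

*Second term.* Since $\gamma\le\alpha$, we have $h(Y|X,\Gamma)\ge h(Z)+y(\alpha)$. Every relay outside $\mathcal D_{L_i}$ has level below $L_i$, so
$$\mathbb E\|Y_i-V_i\|^2\le1+s_i+H_i(L_i)^2\le(\Lambda+1)(1+H_i(L_i)^2).$$
Therefore
$$h(Y|V)-h(Y|X,\Gamma)\le\sum_if(H_i(L_i)^2)-y(\alpha)+\tfrac N2\log(\Lambda+1).\tag{17}$$

*Third term.* Let $\mathcal J$ be the set of distinct values among $L_1,\dots,L_N$. For $j\in\mathcal J$, the slots with $L_i\le j$ form an initial segment. Let $\bar U_j$ be the restriction of $U_j$ to these slots. The vector $V$ is a function of $(\bar U_j)_{j\in\mathcal J}$. Since the added noises are independent,
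$$I(Y;V|\Gamma)\le\sum_{j\in\mathcal J}\ \sum_{i:L_i\le j}\big[h(U_{ji}|U_{j,<i},\Gamma)-h(\tilde Z_i)\big].\tag{18}$$

Suppose $j\ge L_i+1+\log_4(K+1)$. Then $\gamma_{i'}\ge4^{1-j}$ for every $i'\le i$. Thus $\Gamma$ determines the inputs of $\mathcal D_j$ in slot $i$, and the corresponding term of (18) vanishes. Since also $|\mathcal J|\le N$, each slot contributes at most $\mu$ nonzero terms.

Restrict $T_j$ to the slots with $L_i\le j\le q_i$, and call the result $\bar T_j$. Obtain $\bar G_j$ by restricting $G$ to the same slots and adding noise to reduce its precisions to $\min\{\omega_i,4^{-j}\}$. Each term of (18) is at most
$$\big[h(U_{ji}|U_{j,<i},\bar T_j,\mathcal B)-h(\tilde Z_i)\big]+I(\bar T_j;U_{ji}|U_{j,<i},\bar G_j,\mathcal B).\tag{19}$$

By causality and property 2 of Lemma 5, the first entropy is unchanged if we also condition on $X$ and on the observations of all relays outside $\mathcal D_j$. Their inputs are then known and can be added to $U_j$, giving a copy of $\tilde Y$. Hence the bracket in (19) is at most $\eta_i$. Over the nonzero terms of (18), these brackets total at most $\mu\eta$.

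For fixed $j$, the mutual informations in (19) sum to at most $I(\bar T_j;\bar U_j|\bar G_j,\mathcal B)$. We apply Lemma 4 conditionally on $\mathcal B$. The channel is smooth because $\bar T_j$ is perturbed by Gaussian noise before any relay sees it. In each slot, the two precisions sum to at most $5\cdot4^{-j}$, and each reciprocal is at most $1/\omega_i+4^j$. By monotonicity of Fisher information,
$$I(Y;V|\Gamma)\le\mu\eta+\sum_i\sum_{j=L_i}^{q_i}\Big(\frac1{\omega_i}+4^j\Big)\big(\Phi_{ji}+\Psi_{ji}+5\beta_i\big).\tag{20}$$

The terms containing $5\beta_i$ contribute at most $\frac14+\frac{20}3<7$ per slot. For the other terms, we use
$$\mathbb E_L\Big[\frac{\mathbf 1\{L_i\le j\}}{\omega_i}\Big]\le\sum_{l\le j}4^l=\tfrac43\,4^j.$$
Their expected coefficients are therefore at most $3\cdot4^j$. Lemmas 5 and 6, followed by (14), give
$$\mathbb E_LI(Y;V|\Gamma)\le(\mu+48)\eta+42\Delta x+7N\le\Lambda(\Delta x+\Delta y)+7.5N.\tag{21}$$
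Averaging (15) over $L$ and inserting (16), (17) and (21) proves the lemma. ∎

It remains to eliminate $\Delta x$ and $\Delta y$. Take any random cut, with marginals $\lambda_i$. Its value depends only on these marginals, which are stochastically increasing in $i$. Using their quantile functions, we may write $L=L(u)$, where $u$ is uniform on $(0,1)$ and $L_i(u)$ is nondecreasing in both $i$ and $u$.

Partition $(0,1)$ into consecutive intervals $(u_m,u_{m+1}]$, $m\in\mathbb Z$, of lengths
$$\pi_m=\frac1{2\Lambda+1}\Big(\frac\Lambda{\Lambda+1}\Big)^{|m|}.$$
Summing geometric series gives
$$\sum_{m'>m}\pi_{m'}\ge\Lambda\pi_m,\qquad\sum_{m'<m}\pi_{m'}\ge\Lambda\pi_m,\qquad\sum_m\pi_m\log\frac1{\pi_m}\le\log(2\Lambda+1)+2.\tag{22}$$

Let $L^{(m)}$ be the cut conditioned on the $m$th interval. Its marginals are at most $\lambda_i/\pi_m$, so
$$\sum_m\pi_mF(L^{(m)})\le F(L)+\tfrac N2\big(\log(2\Lambda+1)+2\big).\tag{23}$$

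Apply Lemma 7 to $L^{(m)}$, with $a=L(u_m)$ and $b=L(u_{m+1})$. Write $x_m=x(21\alpha)$ and $y_m=y(\alpha)$ for this interval. Then $x(21\beta)=x_{m+1}$ and $y(\beta)=y_{m+1}$.

Both sequences are nonnegative and take finitely many values. The sequence $x_m$ is nonincreasing and $y_m$ is nondecreasing. Bounding each from below by the sum of its increments and using (22), we get
$$\sum_m\pi_my_m\ge\Lambda\sum_m\pi_m(y_{m+1}-y_m),\qquad\sum_m\pi_mx_{m+1}\ge\Lambda\sum_m\pi_m(x_m-x_{m+1}).$$
Consequently, when Lemma 7 is averaged with weights $\pi_m$, the $x$ and $y$ terms on its left side absorb those on its right side. Together with (23), this proves (12).

Finally, apply (12) to the cut from Lemma 2. Since $(\Lambda+1)(2\Lambda+1)\le4950\mu^2$,
$$\frac1NI(X;Y)\le D+\tfrac12\log\rho+\log\mu+8.5+\tfrac12\log(32\cdot124\cdot4950).$$
The last two terms sum to less than 17. Fano's inequality now gives (8). ∎

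## REFERENCES

[1] B. Schein and R. Gallager, "The Gaussian parallel relay network," *IEEE ISIT*, 2000.

[2] B. Gurakan and S. Ulukus, "Energy harvesting cooperative diamond channel," *IEEE ISIT*, 2015.

[3] J. Yang and S. Ulukus, "Optimal packet scheduling in an energy harvesting communication system," *IEEE Trans. Commun.*, 2012.

[4] D. Gündüz and B. Devillers, "Two-hop communication with energy harvesting," *IEEE CAMSAP*, 2011.

[5] C. Huang, R. Zhang, and S. Cui, "Throughput maximization for the Gaussian relay channel with energy harvesting constraints," *IEEE J. Sel. Areas Commun.*, 2013.

[6] A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, 2011.

[7] B. Chern and A. Özgür, "Achieving the capacity of the N-relay Gaussian diamond network within log N bits," *IEEE Trans. Inf. Theory*, 2014.

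[8] A. Sengupta, I.-H. Wang, and C. Fragouli, "Optimizing quantize-map-and-forward relaying for Gaussian diamond networks," *IEEE ITW*, 2012.

[9] U. Niesen and S. N. Diggavi, "The approximate capacity of the Gaussian N-relay diamond network," *IEEE Trans. Inf. Theory*, 2013.

[10] W. Kang and S. Ulukus, "Capacity of a class of diamond channels," *IEEE Trans. Inf. Theory*, 2011.

[11] X. Wu and A. Özgür, "Cut-set bound is loose for Gaussian relay networks," *IEEE Trans. Inf. Theory*, 2018.

[12] D. Gündüz, Y. Liu, and Y. Liu, "An improved upper bound on the capacity of the primitive diamond relay channel," arXiv:2610.12034, 2026.

[13] T. A. Courtade, "A strong entropy power inequality," *IEEE Trans. Inf. Theory*, 2018.

[14] S. Y. Efroimovich, "Information contained in a sequence of observations," *Probl. Inf. Transm.*, 1979.

[15] E. Aras, K.-Y. Lee, A. Pananjady, and T. A. Courtade, "A family of Bayesian Cramér-Rao bounds, and inequalities for log-concave priors," *IEEE ISIT*, 2019.

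[16] L. P. Barnes and A. Özgür, "Fisher information and mutual information constraints," *IEEE ISIT*, 2021.

[17] V. V. Prelov, "Transmission over a multiple-access channel with a special source hierarchy," *Probl. Inf. Transm.*, 1984.

[18] A. J. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Inf. Control*, 1959.

[19] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, 1975.

[20] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.
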